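# Tied Momentum Makes Adam Optimal under Drifting Gradient Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Setting $\beta_1=\beta_2$ removes a lag term from Adam's response to changing gradient magnitudes. That cancellation concerns smooth gradients of constant sign and says nothing about the loss. We prove that tying lowers the loss, in a regime where gradients change sign constantly. Adam effectively normalizes each gradient over a two-sided window: $\beta_2$ sets its reach into the past and $\beta_1$ its reach into the future. We compute the exact asymptotic loss of averaged Adam on strongly convex problems whose stochastic gradients have an unknown, drifting scale. For every slow drift with a decreasing spectrum, moving the two memory times together at fixed sum strictly lowers this loss. For Gaussian noise and a log-scale that performs a random walk with step variance $q\to0$, every algorithm with convergent queries pays a relative excess loss of at least $(1-o(1))\sqrt{q/8}$ for not knowing the scale. Adam attains this bound, including the constant, if and only if both memory times are asymptotic to $(2q)^{-1/2}$. Tuned RMSProp pays twice as much.

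## 1 Introduction

Adam (Kingma and Ba, 2015) has two memory parameters, yet one is often enough: Orvieto and Gower (2025) found that $\beta_1=\beta_2$ is nearly optimal across many language-model runs. Fernández-Hernández et al. (2026a) proposed a mechanism. While a smooth gradient coordinate keeps its sign, the update contains the term $(\tau_2-\tau_1)\,d\log|g|/dt$, where $\tau_1,\tau_2$ are the memory times. This term disappears on the diagonal.

Two questions remain. Does the mechanism survive gradient noise, which destroys both smoothness and sign stability? And does removing the lag make Adam a better optimizer?

We answer both in a model where the gradient scale drifts and is never revealed to the algorithm. Momentum spreads each gradient over later steps, where it is divided by later second moments. Its total weight therefore depends on magnitudes observed both before and after it. In this way a causal algorithm uses a two-sided estimate of the scale, and the estimate is centered exactly when $\beta_1=\beta_2$.

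We prove three results.

- **An exact characterization of the diagonal.** Adam's total displacement is the likelihood score of a sign-symmetric noise model if and only if $\beta_1=\beta_2$. This needs no smoothness or sign stability (Proposition 3.1).
- **Tying lowers the loss.** Under slow drift with a decreasing spectrum, the asymptotic loss strictly increases with $|\tau_2-\tau_1|$ at fixed $\tau_1+\tau_2$. The drift may rescale the whole gradient or only the noise of an unbiased oracle (Theorem 4.1).
- **Tied Adam is optimal among algorithms.** Under slow random-walk drift, tied Adam matches an information-theoretic lower bound on the excess loss. We also find the exact factor lost at every other ratio of memories (Theorem 4.3).

## 2 Related Work

Equal momentum parameters have been recommended for smoother training (Ma et al., 2022) and for nonstationary reinforcement learning (Dohare et al., 2023). Orvieto and Gower (2025) interpret tied Adam as an online estimator of a mean and a variance. Zhou et al. (2026) show that $v\ge m^2$ holds for all inputs only on the diagonal. The lag coefficient also appears in backward error analyses, where it is linked to sharpness (Cattaneo et al., 2024; Cattaneo and Shigida, 2026). Fernández-Hernández et al. (2026b) take the tie as given and choose the shared memory from a bias–variance bound. To our knowledge, no earlier result shows that the diagonal minimizes an exact asymptotic loss or attains a sharp lower bound that untied Adam misses.

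A second line of work studies Adam statistically. Staib et al. (2019) treat its denominator as an estimator of a moving second moment, Aitchison (2020) derives Adam-like methods from Bayesian filtering, and Sahu et al. (2026) compare Adam with SGD on nonstationary problems. Dereich and Jentzen (2026) and An and Huo (2026) prove central limit theorems for averaged versions of Adam. Our loss formula is of that type. Its proof uses the averaging argument of Polyak and Juditsky (1992) and the mean update field of Dereich and Jentzen (2024), and we give it in full because our gradient scale need not be stationary or bounded.

Two ingredients are classical. Symmetric exponential weights are the optimal linear smoother for a random walk observed in noise (Whittle, 1963), and variance-discounting models smooth backward with the factor they use to filter forward (West and Harrison, 1997). Our lower bound uses the integration by parts behind weighted van Trees inequalities (Bobrovsky et al., 1987; Gill and Levit, 1995). What is new is that unmodified Adam performs this smoothing and thereby attains the bound.

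## 3 Tied Memories as a Centered Normalizer

This section identifies the two-sided window and connects it to the loss. All proofs are in the appendices.

### 3.1 Cumulative Gradient Weights

We study Adam without bias correction and with $\varepsilon=0$. Starting from $m_0=v_0=0$, coordinate-wise,

$$
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,
$$

$$
R_k=m_k/\sqrt{v_k},\qquad \theta_{k+1}=\theta_k-\eta R_k .
$$

Throughout, $1/2\le\beta_2<1$ and $0\le\beta_1<\sqrt{\beta_2}$. The memory times $\tau_i=1/(1-\beta_i)$ then satisfy $\tau_1<2\tau_2$. Write $a_j=(1-\beta_1)\beta_1^j$ and $b_j=(1-\beta_2)\beta_2^j$.

Under noise, the size of a single update does not single out the diagonal. If the gradient signs are independent fair coins given the magnitudes, the conditional mean of $R_k^2$ is $\sum_j a_j^2g_{k-j}^2/\sum_j b_jg_{k-j}^2$. This is free of the magnitudes on the curve $\beta_2=\beta_1^2$. We therefore consider the total displacement of a coordinate:

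$$
\sum_{t=1}^nR_t=\sum_{k=1}^nw_kg_k,\qquad w_k=\sum_{t=k}^n\frac{a_{t-k}}{\sqrt{v_t}} .
$$

The weights $w_k$ depend only on the squares $z_j=g_j^2$.

**Proposition 3.1.** Let $n\ge2$ and let $g_1,\dots,g_n$ be nonzero. For $j<k$,

$$
\beta_1^{k-j}\,\frac{\partial w_k}{\partial z_j}=\beta_2^{k-j}\,\frac{\partial w_j}{\partial z_k}. \tag{1}
$$

Moreover, $\beta_1=\beta_2$ if and only if there are a constant $c$ and a probability density $p(g)=e^{-U(z)}$, with $U\in C^2((0,\infty)^n)$, such that for all such $g$,

$$
\sum_{t=1}^nR_t=c\,\partial_\mu\log p(g-\mu\mathbf 1)\big|_{\mu=0}.
$$

Linearize around constant magnitudes, far from both ends of the run. The influence of $\log|g_{k+j}|$ on $-\log w_k$ is then the probability kernel

$$
K_j=\sum_{t\ge\max(0,j)}a_tb_{t-j}=\frac1{\tau_1+\tau_2-1}
\begin{cases}\beta_1^{\,j},&j\ge0,\\ \beta_2^{-j},&j\le0.\end{cases} \tag{2}
$$

Its mean is $\tau_1-\tau_2$. The lag coefficient of Fernández-Hernández et al. (2026a) is thus the distance by which this window sits behind the gradient it normalizes.

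### 3.2 Optimization under a Drifting Scale

The algorithm observes, coordinate-wise,

$$
g_k=\lambda_k\bigl(r_k\nabla f(\theta_k)+\xi_k\bigr),\qquad \lambda_k=e^{h_k},\qquad r_k=\lambda_k^{-\nu},\qquad \nu\in\{0,1\}.
$$

For $\nu=0$ the whole stochastic gradient is rescaled. For $\nu=1$ the oracle is unbiased and only its noise level drifts. We make three assumptions.

1. The Hessian of $f:\mathbb R^d\to\mathbb R$ is Lipschitz, with eigenvalues in a compact subset of $(0,\infty)$. The minimizer is $\theta^\star$, and $H=\nabla^2f(\theta^\star)$.
2. The entries of $(\xi_k)_{k\in\mathbb Z}$ are i.i.d. and symmetric, with unit variance, a bounded density and all moments finite. Their fourth moment is $\kappa$.
3. The coordinates of $(h_k)_{k\in\mathbb Z}$ are independent copies of a centered Gaussian process, independent of $\xi$. If $\nu=0$, then $h_0=0$ and the increments are stationary with a finite range of dependence. If $\nu=1$, then $h$ itself is stationary with a finite range of dependence. The range is arbitrary.

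With a budget of $n$ gradients, run Adam from a fixed $\theta_1$ with $\eta=n^{-2/3}$. The output $\bar\theta_n$ is the average of $\theta_k$ over $n^{3/4}<k\le n$.

To describe the loss, feed one coordinate pure noise with infinite history, and set

$$
v_t=\sum_{j\le t}b_{t-j}\lambda_j^2\xi_j^2,\qquad W=\lambda_0\sum_{t\ge0}\frac{a_t}{\sqrt{v_t}},\qquad Y=\xi_0W,\qquad A=\mathbb E\Bigl[r_0\frac{\partial Y}{\partial\xi_0}\Bigr]. \tag{3}
$$

Here $Y$ is the total displacement carried by the gradient at time zero.

**Proposition 3.2.** We have $A>0$ and

$$
\lim_{n\to\infty}2n\,\mathbb E\bigl[f(\bar\theta_n)-f(\theta^\star)\bigr]=(1+\mathcal E)\,\frac{\operatorname{tr}H^{-1}}{\mathbb E r_0^2},
\qquad 1+\mathcal E=\frac{\mathbb Er_0^2\;\mathbb EY^2}{A^2}.
$$

We call $\mathcal E=\mathcal E(\beta_1,\beta_2)$ the *excess loss*. It does not depend on $f$. The benchmark $\mathcal E=0$ is the asymptotic loss of weighted least squares on a quadratic when the scales are revealed.

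### 3.3 Slow Drift

Let $S\ge0$ be an even function with $\int\min(1,\omega^2)S(\omega)\,d\omega<\infty$. A family of log-scale processes indexed by $T\to\infty$ is a *slow drift with spectrum $S$* if

$$
T\,\mathbb E(h_{\lfloor Tt\rfloor}-h_0)^2\to\frac1{2\pi}\int|e^{i\omega t}-1|^2S(\omega)\,d\omega
$$

locally uniformly in $t$, and $T\,\mathbb E(h_j-h_0)^2\le C(1+|j|/T)$ for all $j$. For $\nu=1$ we also require $T\,\mathbb Eh_0^2\to\frac1{2\pi}\int S<\infty$.

Thus $T$ is the horizon over which the scale moves by about as much as the error of estimating it from $T$ samples. A random walk with step variance $T^{-2}$ has $S(\omega)=\omega^{-2}$.

**Proposition 3.3.** Under a slow drift with spectrum $S$, suppose $\tau_1/T\to t_1\ge0$ and $\tau_2/T\to t_2\in(0,\infty)$. Then $T\mathcal E\to J(t_1,t_2)$, where

$$
J(t_1,t_2)=\frac{23-7\kappa}{8(t_1+t_2)}+\frac1{2\pi}\int\bigl|\hat k(\omega)-1-\nu\bigr|^2S(\omega)\,d\omega \tag{4}
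$$

and $\hat k(\omega)=\bigl((1-i\omega t_1)(1+i\omega t_2)\bigr)^{-1}$.

The first term comes from the noise in the squared gradients and depends only on the total memory. The second comes from the drift and depends on how that memory is divided between past and future.

## 4 Optimality of the Diagonal

We first compare Adam configurations with one another, and then compare Adam with arbitrary algorithms.

### 4.1 Every Step toward the Diagonal Helps

**Theorem 4.1.** Let $\nu\in\{0,1\}$, and let $S$ be nonzero and nonincreasing on $(0,\infty)$. At fixed $t_1+t_2$, the function $J$ is strictly increasing in $|t_2-t_1|$.

Consequently, in the setting of Proposition 3.3 with $t_1\ne t_2$, replacing both memory times by their average strictly lowers the asymptotic loss. This holds for all large $T$ and every admissible $f$.

The hypothesis says that slower fluctuations of the scale carry at least as much power as faster ones. It covers random walks, Ornstein–Uhlenbeck spectra and decreasing power laws. It cannot simply be dropped: the proof shows that a spectrum concentrated at high frequencies can reverse the comparison.

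For smooth drift, the factor gained by tying is unbounded.

**Proposition 4.2.** Let $\nu=0$, $\kappa=3$ and $S=\Gamma S_0$, where $0<\int(1+\omega^4)S_0<\infty$. As $\Gamma\to\infty$, the infimum of $J$ on the diagonal is $O(\Gamma^{1/5})$. For any other fixed ratio $t_1/t_2$, the infimum is $\Omega(\Gamma^{1/3})$.

### 4.2 A Matching Lower Bound

Now let $\nu=0$, let the noise be standard Gaussian, and let $h$ be a random walk with $N(0,q)$ steps.

An *algorithm* chooses its queries $\theta_1,\dots,\theta_n$ and its output $\hat\theta_n$ from earlier answers and private randomness. We test it on $f(\theta)=\frac12\theta^{\mathsf T}H\theta-y^{\mathsf T}\theta$. The vector $y$ is drawn from any compactly supported $C^1$ density $\pi$ with finite Fisher information. The algorithm may know $H$, $q$, $\pi$ and $n$. It is *convergent* if

$$
\frac1n\sum_{k=1}^n\mathbb E\min\{1,|\theta_k-\theta^\star|\}\to0. \tag{5}
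$$

Every method with sublinear expected regret satisfies (5). The condition excludes methods that keep querying far from the minimizer, where a large known gradient would reveal the scale. Adam satisfies (5), and Proposition 3.2 holds uniformly over the support of $\pi$ (Appendix A.3).

**Theorem 4.3.** Define

$$
\mathcal E_*(q)=\frac1{4+2\sqrt{1+2/q}},\qquad\text{so that }\ \mathcal E_*(q)\sim\sqrt{q/8}\ \text{ as }q\to0 .
$$

**(i)** For every $q>0$, every convergent algorithm satisfies

$$
\liminf_{n\to\infty}2n\,\mathbb E\bigl[f(\hat\theta_n)-f(\theta^\star)\bigr]\ge\bigl(1+\mathcal E_*(q)\bigr)\operatorname{tr}H^{-1}.
$$

**(ii)** Let $(\beta_1,\beta_2)$ depend arbitrarily on $q$, and put $\Delta=(\tau_2-\tau_1)/(\tau_2+\tau_1)$. As $q\to0$, Adam's excess loss satisfies

$$
\mathcal E\ge(1-o(1))\sqrt{1+3\Delta^2}\;\mathcal E_*(q),
$$

with asymptotic equality when $\tau_1+\tau_2\sim\sqrt{2/(q(1+3\Delta^2))}$.

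**(iii)** We have $\mathcal E/\mathcal E_*(q)\to1$ if and only if $\tau_1\sim\tau_2\sim(2q)^{-1/2}$.

Table 1 evaluates the factor in (ii). Momentum halves the excess loss of RMSProp, even though the learning rate vanishes and the iterates are averaged.

*Table 1: Limiting excess loss relative to the lower bound. The ratio of memories is fixed and their sum is tuned.*

| $\tau_2/\tau_1$ | A pair with this ratio | $\mathcal E/\mathcal E_*$ |
|---|---|---|
| 1 | $(0.95,\,0.95)$ | 1 |
| 2 | $(0.9,\,0.95)$ | 1.15 |
| 10 | $(0.9,\,0.99)$ | 1.73 |
| 100 | $(0.9,\,0.999)$ | 1.97 |
| $\infty$ | RMSProp | 2 |

**Remark 4.4.** The comparisons take $n\to\infty$ first and the slow-drift limit second. They concern the excess loss, which at the optimum is a correction of relative size about $1/(4\tau_1)$ to the total loss. Part (iii) forces $\tau_1/\tau_2\to1$. It does not say that the best pair is exactly tied at a fixed $q$.

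## 5 Conclusions

Adam's two memories are the two sides of one normalization window, and tying them centers it. This description remains valid through sign changes. Under slow drift with a decreasing spectrum, centering strictly lowers the asymptotic loss. Under slow random-walk drift with Gaussian noise, tuned and tied Adam pays the smallest possible price for not knowing the gradient scale.

## References

- Aitchison (2020). Bayesian filtering unifies adaptive and non-adaptive neural network optimization methods. NeurIPS.
- An and Huo (2026). A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364.
- Bobrovsky, Mayer-Wolf and Zakai (1987). Some classes of global Cramér–Rao bounds. *Annals of Statistics*.
- Cattaneo, Klusowski and Shigida (2024). On the implicit bias of Adam. ICML.
- Cattaneo and Shigida (2026). The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642.
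- Dereich and Jentzen (2024). Convergence rates for the Adam optimizer. arXiv:2407.21078.
- Dereich and Jentzen (2026). Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433.
- Dohare, Lan and Mahmood (2023). Overcoming policy collapse in deep reinforcement learning. EWRL.
- Fernández-Hernández, Pérez-Corral, Mestre, Dolz and Quintana-Ortí (2026a). Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739.
- Fernández-Hernández, Pérez-Corral, Mestre, Dolz and Quintana-Ortí (2026b). Early memory selection for balanced Adam. arXiv:2610.08624.
- Gill and Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Kingma and Ba (2015). Adam: a method for stochastic optimization. ICLR.
- Ma, Wu and E (2022). A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML.
- Orvieto and Gower (2025). In search of Adam's secret sauce. arXiv:2505.21829.
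- Polyak and Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Sahu, Sarkar, Hogan and Wells (2026). Adapt or forget: provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269.
- Staib, Reddi, Kale, Kumar and Sra (2019). Escaping saddle points with adaptive gradient methods. ICML.
- West and Harrison (1997). *Bayesian Forecasting and Dynamic Models*, second edition.
- Whittle (1963). *Prediction and Regulation by Linear Least-Square Methods*.
- Zhou, Zhu, Huo, Dash, Wang, Kaski and Sun (2026). The hidden ratio in Adam: stable structure, compression, and sign dynamics. arXiv:2609.35392.

## Future Work

Our scales are independent of the iterates and of one another. In a network they are produced by training and partly shared within layers, so an optimal method could pool magnitudes across coordinates. We have run no experiments. Sweeping $\tau_2-\tau_1$ at fixed $\tau_1+\tau_2$ would test whether the prediction of Theorem 4.1 carries over to real training.

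## A Technical Details for the Loss Formula

We write $|\cdot|$ for Euclidean and $\ell^2$ norms and $\|\cdot\|_p$ for $L^p$ norms. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 3.1

Differentiation gives

$$
\frac{\partial w_k}{\partial z_j}=-\frac12\sum_{t=\max(j,k)}^na_{t-k}b_{t-j}v_t^{-3/2}.
$$

For $j<k$, the derivatives $\partial w_k/\partial z_j$ and $\partial w_j/\partial z_k$ are therefore $\beta_2^{k-j}$ and $\beta_1^{k-j}$ times the same nonzero number. This proves (1).

If $\beta_1=\beta_2$, take $U=\sum_t\sqrt{v_t}$ plus a normalizing constant. The function $e^{-U}$ is integrable because $v_t\ge b_0g_t^2$. Since $2\partial_kU=w_k$, the score is $\sum_kw_kg_k$.

Conversely, the score identity reads $\sum_kg_k(w_k-2c\,\partial_kU)=0$. Varying the signs at fixed $z$ gives $w=2c\nabla U$. The Jacobian of $w$ is then symmetric, and (1) forces $\beta_1=\beta_2$. ∎

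### A.2 Updates at a Frozen Mean Gradient

Fix a coordinate. The sequence $\alpha_j=a_j/\sqrt{b_j}$ decays geometrically because $\beta_1^2<\beta_2$. For nonzero $x\in\ell^2$, let $\mathsf R(x)=\langle\alpha,x\rangle/|x|$. Then

$$
|\mathsf R(x)|\le|\alpha|,\qquad|\mathsf R(x')-\mathsf R(x)|\le2|\alpha|\,|x'-x|/|x|. \tag{6}
$$

Adam's update is $\mathsf R$ evaluated at $(\sqrt{b_j}\,g_{k-j})_{j\ge0}$, with $g_t=0$ for $t\le0$. For $\mu\in\mathbb R$ define

$$
x_k(\mu)=\bigl(\sqrt{b_j}\,\lambda_{k-j}(r_{k-j}\mu+\xi_{k-j})\bigr)_{j\ge0},\qquad\rho_k(\mu)=\mathsf R(x_k(\mu)),\qquad\varphi(\mu)=\mathbb E\rho_k(\mu).
$$

Finite dependence gives $\operatorname{Var}(h_{k-j}-h_k)\le Cj$, so $x_k(\mu)\in\ell^2$ almost surely. Since $\mathsf R$ is scale invariant, $\rho_k$ is stationary in $k$.

**Lemma A.1.** Let $Q_{k,j}=\sqrt{b_j}\,\lambda_{k-j}/\inf_\mu|x_k(\mu)|$. For every $p\ge1$, $\|Q_{k,j}\|_p\le C_pe^{-c_pj}$.

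*Proof.* Let $I=\{k-j-N,\dots,k-j\}$ and $Z=\inf_\mu\max_{t\in I}|r_t\mu+\xi_t|$. Condition on $h$, and let $t^*\in I$ maximize $r_t$. If $Z<\epsilon$, then $|\xi_t-(r_t/r_{t^*})\xi_{t^*}|<2\epsilon$ for the other $N$ indices. The bounded density gives $\mathbb P(Z<\epsilon)\le(C\epsilon)^N$. Also,

$$
Q_{k,j}\le\beta_2^{-N/2}Z^{-1}\max_{t\in I}\lambda_{k-j}/\lambda_t .
$$

Taking $N$ large bounds any given moment of $Q_{k,j}$, uniformly in $k$ and $j$.

Next, $Q_{k,j}=\beta_2^{j/2}e^{h_{k-j}-h_k}Q_{k,0}$. For small $\gamma>0$, Cauchy–Schwarz gives

$$
\mathbb EQ_{k,j}^\gamma\le C\beta_2^{\gamma j/2}e^{C\gamma^2j}\le Ce^{-cj}.
$$

Conclude with $\mathbb EQ^p\le(\mathbb EQ^\gamma)^{1/2}(\mathbb EQ^{2p-\gamma})^{1/2}$. ∎

In particular, $W\le\sum_t\alpha_tQ_{t,t}$ has all moments.

**Lemma A.2.** The variable $\sup_\mu|\rho_k'(\mu)|$ has all moments. The function $\varphi$ is odd and has two bounded derivatives. Furthermore,

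$$
\varphi'(0)=A>0,\qquad\mu\varphi(\mu)\ge c\min(\mu^2,|\mu|),\qquad\mathbb E\Bigl(\sum_{k=1}^n\rho_k(0)\Bigr)^2=n\,\mathbb EY^2+O(1).
$$

*Proof.* The map $x_k$ is affine in $\mu$, and $|x_k'|/|x_k|\le L_k:=\sum_jQ_{k,j}r_{k-j}$. Hence $|\rho_k'|\le CL_k$ and $|\rho_k''|\le CL_k^2$, and $L_k$ has all moments. Oddness follows from the symmetry of $\xi$.

Differentiate $\rho_0$ at $\mu=0$. Terms containing $\xi_{-j}\xi_{-l}$ with $j\ne l$ have mean zero, because $v_0$ does not depend on the signs. With $v_0$ as in (3), what remains is

$$
\varphi'(0)=\sum_ja_j\,\mathbb E\Bigl[\frac{r_{-j}\lambda_{-j}}{\sqrt{v_0}}\Bigl(1-\frac{b_j\lambda_{-j}^2\xi_{-j}^2}{v_0}\Bigr)\Bigr]>0 .
$$

Shifting the $j$th term by $j$ time steps identifies this sum with $A$.

Now fix $\mu>0$ and condition on everything except $\xi_{-j}$. The $j$th summand of $\rho_0(\mu)$ is an odd, strictly increasing function of $r_{-j}\mu+\xi_{-j}$, so its mean is positive. Thus $\varphi>0$ on $(0,\infty)$. Also, $\varphi(\mu)\to\mathbb E\,\mathsf R(x_0')>0$ as $\mu\to\infty$. Together with $\varphi'(0)>0$, this proves the lower bound on $\mu\varphi(\mu)$.

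Finally,

$$
\sum_{k=1}^n\rho_k(0)=\sum_{j\le n}\lambda_j\xi_j\sum_{k=\max(j,1)}^na_{k-j}v_k^{-1/2}.
$$

The terms indexed by $j$ are orthogonal, by sign symmetry. For $j\ge1$, the term differs from a shifted copy of $Y$ by at most $\sum_{t>n-j}\alpha_t$. For $j\le0$, it is bounded by $\sum_{t>-j}\alpha_t$. Since $|Y|\le\sum_t\alpha_t$, the last claim follows. ∎

### A.3 Proof of Proposition 3.2

Write $X\prec\gamma$ if $\|X\|_p\le C_{p,\epsilon}n^\epsilon\gamma$ for all $p\ge1$ and $\epsilon>0$, uniformly in the time indices. This relation is preserved by maxima over polynomially many variables.

Put $\mu_k=\nabla f(\theta_k)$, and apply $\rho_k$ and $\varphi$ coordinate-wise. By (6), $|\mu_k-\mu_j|\le C\eta|k-j|$ and $|\mu_k|\le Cn$.

*Step 1: separating drift and noise.* Let $\ell=\lceil\log^2n\rceil$. Define $\rho_k^\ell$ by keeping only the entries $j<\ell$ of $x_k$, and let $\varphi^\ell=\mathbb E\rho_k^\ell$. By (6) and Lemma A.1,

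$$
\sup_{|\mu|\le Cn}|\rho_k^\ell(\mu)-\rho_k(\mu)|\prec n^{-10}. \tag{7}
$$

For $k>2\ell$, the same two facts give, in each coordinate,

$$
|R_k-\rho_k(\mu_{k-2\ell})|\le C\eta\sum_{j<k}Q_{k,j}r_{k-j}(j+2\ell)+C\sum_{j\ge k}Q_{k,j}\bigl(nr_{k-j}+|\xi_{k-j}|\bigr)\prec\eta .
$$

Since $\varphi$ is Lipschitz, it follows that

$$
R_k=\varphi(\mu_k)+N_k+e_k,\qquad N_k=(\rho_k^\ell-\varphi^\ell)(\mu_{k-2\ell}),\qquad e_k\prec\eta. \tag{8}
$$

Let $\mathcal F_k$ be generated by $(\xi_j,\,h_j-h_{j-1},\,r_j)_{j\le k}$. The iterates are adapted to this filtration. For large $n$, the random function $\rho_k^\ell$ is independent of $\mathcal F_{k-2\ell}$. Thus $N_k$ is bounded and $\mathcal F_k$-measurable, with $\mathbb E[N_k\mid\mathcal F_{k-2\ell}]=0$.

*Step 2: localization.* Let $B=\lfloor1/\eta\rfloor$. Let $D$ be the maximum of $\eta|\sum_{k\in I}(N_k+e_k)|$ over intervals $I\subset(2\ell,n]$ of length at most $B$. Azuma's inequality on each residue class modulo $2\ell$ gives $D\prec\sqrt\eta$.

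Compare Adam with the recursion $\vartheta_{j+1}=\vartheta_j-\eta\varphi(\nabla f(\vartheta_j))$, started at $\vartheta_0=\theta_k$. By (8) and Gronwall's inequality, $|\theta_{k+j}-\vartheta_j|\le CD$ for $j\le B$.

The function $\Phi=\sqrt{f-f(\theta^\star)}$ is Lipschitz, and comparable to both $|\theta-\theta^\star|$ and $|\nabla f|$. Lemma A.2 gives $|\varphi(\mu)|^2\le C\langle\mu,\varphi(\mu)\rangle$. For small $\eta$, each step of the recursion therefore lowers $f$ by at least $c\eta\min(\Phi^2,\Phi)$, and so lowers $\Phi$ by at least $c\eta\min(\Phi,1)$. Over $B$ steps this yields, with $c\in(0,1)$,

$$
\Phi(\theta_{k+B})\le\Phi(\theta_k)-c\min\{\Phi(\theta_k),1\}+CD .
$$

At intermediate times, $\Phi(\theta_{k+j})\le\Phi(\theta_k)+CD$.

At time $2\ell+1$, $\Phi$ is at most a constant $M\ge1$. On the event $CD\le c$, it stays at most $M$ at the block endpoints. It then contracts by the factor $1-c/M$ per block, up to the additive term $CD$. The complementary event has probability $O(n^{-p})$ for every $p$, and $\Phi\le Cn$ always. Since $n^{3/4}/B\ge n^{1/12}$,

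$$
|\theta_k-\theta^\star|\prec\sqrt\eta\qquad\text{for }\tfrac12n^{3/4}\le k\le n+1. \tag{9}
$$

*Step 3: averaging.* All sums now run over $n^{3/4}<k\le n$. By (9),

$$
\varphi(\mu_k)-AH(\theta_k-\theta^\star)\prec\eta,\qquad\sum_kR_k\prec\eta^{-1/2},
$$

where the second bound follows by telescoping.

By (7), (9) and Lemma A.2, $N_k-\rho_k^\ell(0)\prec\sqrt\eta$. These variables are centered given $\mathcal F_{k-2\ell}$, hence orthogonal at distance at least $2\ell$. Their sum has $L^2$ norm $O(n^\epsilon\sqrt{n\eta})$. Summing (8) gives

$$
AH\sum_k(\theta_k-\theta^\star)=-\sum_k\rho_k(0)+O_{L^2}(n^{1/3+\epsilon}).
$$

The coordinates of the sum on the right are independent and centered. By Lemma A.2,

$$
n\,\mathbb E\bigl[(\bar\theta_n-\theta^\star)(\bar\theta_n-\theta^\star)^{\mathsf T}\bigr]\to A^{-2}\,\mathbb EY^2\,H^{-2}.
$$

Also,

$$
\mathbb E|\bar\theta_n-\theta^\star|^3\le\|\bar\theta_n-\theta^\star\|_2\,\|\bar\theta_n-\theta^\star\|_4^2=O(n^{-7/6+\epsilon}).
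$$

Taylor's formula for $f$ finishes the proof. ∎

The constants depend on $f$ only through its Hessian bounds and a bound on $|\theta_1-\theta^\star|$. This gives the uniformity stated in Section 4.2, and (9) gives (5).

## B Technical Details for Slow Drift

### B.1 Proof of Proposition 3.3

In this proof, a random variable indexed by a time $t$ is $O(T^{-\gamma})$ if, for all $p\ge1$ and $\epsilon>0$, its $L^p$ norm is at most $C_{p,\epsilon}T^{-\gamma}e^{\epsilon|t|/T}$ for large $T$. Such bounds multiply, by Hölder's inequality. They survive averaging against $b_{t-j}$ or $a_t$, because both memory times are $O(T)$.

*Step 1: expanding the denominator.* Put $\delta_j=h_j-h_0$. The variance bound in the definition of slow drift gives $\delta_j=O(T^{-1/2})$ and $e^{2|\delta_j|}=O(1)$. For $u_t=v_t/\lambda_0^2$,

$$
u_t-1=\sum_{j\le t}b_{t-j}(\xi_j^2-1+2\delta_j)+\sum_{j\le t}b_{t-j}(e^{2\delta_j}-1-2\delta_j)+\sum_{j\le t}b_{t-j}(\xi_j^2-1)(e^{2\delta_j}-1).
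$$

The second sum is $O(T^{-1})$. Apply the Marcinkiewicz–Zygmund inequality conditionally on $h$, using $b_j\le C/T$. It shows that the first sum is $O(T^{-1/2})$ and the third is $O(T^{-1})$.

For negative moments, Jensen's inequality gives $u_t\ge\prod_j(\xi_j^2e^{2\delta_j})^{b_{t-j}}$. Once $4pb_0\le1$,

$$
\mathbb E\prod_j|\xi_j|^{-2pb_{t-j}}\le\bigl(\mathbb E|\xi_0|^{-1/2}\bigr)^{4p}<\infty .
$$

Hence $1/u_t=O(1)$. All these bounds also hold for $u_t^\circ$, obtained from $u_t$ by replacing $\xi_0^2$ with $1$.

*Step 2: expanding the weight.* Let $W^\circ=\sum_ta_t(u_t^\circ)^{-1/2}$. The pair $(W^\circ,r_0)$ is independent of $\xi_0$, and $r_0=1-\nu h_0+O(T^{-1})$. Taylor's formula and (2) give

$$
W^\circ-r_0=-\Lambda+O(T^{-1}),\qquad\Lambda=\sum_jK_j\Bigl(\frac{\xi_j^2-1}2+X_j\Bigr),\qquad X_j=h_j-(1+\nu)h_0 .
$$

Here $\Lambda=O(T^{-1/2})$ is centered. Since $u_t-u_t^\circ=b_t(\xi_0^2-1)$ and $\sum_ta_tb_t=K_0$, we also have

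$$
W=W^\circ-\tfrac12K_0(\xi_0^2-1)+O(T^{-3/2}),\qquad\xi_0\,\partial_{\xi_0}W=-K_0\xi_0^2+O(T^{-3/2}).
$$

Therefore

$$
\mathbb EY^2=\mathbb E(W^\circ)^2-(\kappa-1)K_0+O(T^{-3/2}),\qquad A=\mathbb E[r_0W^\circ]-K_0+O(T^{-3/2}).
$$

With $Z=W^\circ-r_0$ we have $\mathbb E[r_0Z]=O(T^{-1})$, and so

$$
\frac{\mathbb Er_0^2\;\mathbb E(W^\circ)^2}{(\mathbb E[r_0W^\circ])^2}-1=\frac{\mathbb Er_0^2\;\mathbb EZ^2-(\mathbb E[r_0Z])^2}{(\mathbb E[r_0W^\circ])^2}=\mathbb E\Lambda^2+O(T^{-3/2}).
$$

Combining the last two displays,

$$
\mathcal E=\frac{\kappa-1}4\sum_jK_j^2-(\kappa-3)K_0+\mathbb E\Bigl(\sum_jK_jX_j\Bigr)^2+O(T^{-3/2}). \tag{10}
$$

*Step 3: the limit.* Put $s=t_1+t_2$. By (2), $TK_0\to1/s$ and $T\sum_jK_j^2\to1/(2s)$. This gives the first term of (4).

Under $K$, the variable $j/T$ converges in law, with bounded moments, to $t_1E_1-t_2E_2$ for independent standard exponentials $E_1,E_2$. Its characteristic function is $\hat k$. By polarization, locally uniformly in $(t,t')$,

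$$
T\,\mathbb E\bigl[X_{\lfloor Tt\rfloor}X_{\lfloor Tt'\rfloor}\bigr]\to\frac1{2\pi}\int(e^{i\omega t}-1-\nu)(e^{-i\omega t'}-1-\nu)S(\omega)\,d\omega .
$$

The left side is bounded in absolute value by $C(1+|t|+|t'|)$. Averaging both arguments against $K$ gives the second term of (4). ∎

### B.2 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Fix $s=t_1+t_2$. The product $P=t_1t_2\in[0,s^2/4]$ increases as $|t_2-t_1|$ decreases, so we must show that $J$ strictly decreases in $P$. Put $z=\omega^2$ and $\gamma=2+2\nu$. Then $|\hat k-1-\nu|^2=(1+\nu)^2-G_P$, where

$$
G_P=\gamma\operatorname{Re}\hat k-|\hat k|^2=\frac{\gamma-1+\gamma Pz}{D_P},\qquad D_P=1+(s^2-2P)z+P^2z^2 .
$$

It suffices to prove $\int_0^\infty(G_{P'}-G_P)S\,d\omega>0$ for $P<P'$. Expanding,

$$
G_{P'}-G_P=\frac{(P'-P)\,z}{D_PD_{P'}}\Bigl[3\gamma-2+\bigl(\gamma s^2-(\gamma-1)(P+P')\bigr)z-\gamma PP'z^2\Bigr].
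$$

If $P=0$, this is positive for all $z>0$ and we are done. If $P>0$, it changes sign exactly once on $(0,\infty)$, from positive to negative, at a frequency $\omega_0$.

For $P>0$, $\hat k$ is integrable and is the transform of a continuous density $k$. This density equals $e^{-t/t_1}/s$ for $t\ge0$ and $e^{t/t_2}/s$ for $t\le0$. Fourier inversion and Plancherel's identity give

$$
\frac1{2\pi}\int G_P\,d\omega=\gamma k(0)-\int k^2=\frac{\gamma-1/2}s ,
$$

which does not depend on $P$. Consequently,

$$
\int_0^\infty(G_{P'}-G_P)S\,d\omega=\int_0^\infty(G_{P'}-G_P)\bigl(S-S(\omega_0)\bigr)\,d\omega .
$$

The last integrand is nonnegative because $S$ is nonincreasing. It vanishes almost everywhere only if $S$ is constant, which is impossible for a nonzero function integrable at infinity. The statement about the loss follows from Propositions 3.2 and 3.3. ∎

*Proof of Proposition 4.2.* We have $|\hat k-1|^2=\bigl(P^2z^2+(t_2-t_1)^2z\bigr)/D_P$. On the diagonal this is at most $s^4\omega^4$. Hence $J\le1/(4s)+C\Gamma s^4$, and we take $s=\Gamma^{-1/5}$.

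For any other fixed ratio, it is at least $c\min(1,s^2\omega^2)$. Hence $J\ge1/(4s)+c\Gamma\min(1,s^2)\ge c\Gamma^{1/3}$ for $\Gamma\ge1$. ∎

## C Technical Details for the Optimality Theorem

Write $h_j-h_{j-1}=\sqrt q\,\zeta_j$, with $\zeta_j$ independent standard Gaussians.

### C.1 Proof of Theorem 4.3(i)

Put $\hat y=H\hat\theta_n$, so that the loss is $\frac12(\hat y-y)^{\mathsf T}H^{-1}(\hat y-y)$. We may assume it has finite mean. Given the algorithm's private randomness, the joint density of $(y,h,g)$ is

$$
p\propto\pi(y)\prod_{k\le n,\ i\le d}\exp\bigl(-\tfrac12\zeta_{k,i}^2-h_{k,i}-\tfrac12\xi_{k,i}^2\bigr),\qquad\xi_k=g_ke^{-h_k}-\mu_k,\qquad\mu_k=H\theta_k-y .
$$

All derivatives below hold $g$ fixed, and hence also hold the queries fixed.

*Step 1: a score that moves the minimizer and the scales together.* Fix a coordinate $i$ and omit its index. Let $(u_l)$ be a real sequence supported on $[-N,N]$, with $N\ge1$. For $N<j\le n-N$, set

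$$
Z_j=\sum_lu_l\xi_{j-l},\qquad\chi_j=\mathbf 1\{|\mu_j|\le1\},
$$

and define

$$
\Psi_i=\frac1p\Bigl(\partial_{y_i}p+\sum_j\partial_{h_j}(\chi_jZ_jp)\Bigr).
$$

The cutoff $\chi_j$ does not depend on $h$, and $\partial_{h_j}\xi_j=-(\xi_j+\mu_j)$. Hence

$$
\Psi_i=\partial_{y_i}\log\pi-\sum_{k=1}^n\xi_k+\sum_j\chi_j(U_j+\mu_jV_j),
$$

where

$$
U_j=Z_j\Bigl(\xi_j^2-1+\frac{\zeta_{j+1}-\zeta_j}{\sqrt q}\Bigr)-u_0\xi_j,\qquad V_j=Z_j\xi_j-u_0 .
$$

Every term is square integrable. At fixed $g$, the density has compact support in $y$ and Gaussian decay in $h$, and $\hat y$ is constant. Integration by parts therefore gives $\mathbb E[(\hat y-y)\Psi^{\mathsf T}]=I_d$. By Cauchy–Schwarz, for every unit vector $e$,

$$
\mathbb E\langle e,\hat y-y\rangle^2\ge1/\mathbb E\langle e,\Psi\rangle^2. \tag{11}
$$

*Step 2: removing the dependence on the queries.* Let $\mathcal G_j$ be generated by $y$, the private randomness and $(\xi_k,\zeta_k)_{k\le j}$ in all coordinates. Then $\mu_j$ is $\mathcal G_{j-1}$-measurable. The variables $U_j$ and $V_j$ are centered given $\mathcal G_{j-1}$, are $\mathcal G_{j+N}$-measurable, and have bounded fourth moments.

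The errors $(\chi_j-1)U_j+\chi_j\mu_jV_j$ are thus orthogonal at distance greater than $N$. Each is bounded in absolute value by $\min(1,|\mu_j|)(|U_j|+|V_j|)$. The second moment of their sum is at most

$$
C\sum_j\bigl(\mathbb E\min(1,|\mu_j|)\bigr)^{1/2}=o(n),
$$

by (5). The prior term and the boundary terms are $O(1)$ in $L^2$. Regrouping the rest,

$$
\Psi_i=\sum_{k=1}^n\xi_k\Bigl[-1-u_0+\sum_lu_l\Bigl(\xi_{k+l}^2-1+\frac{\zeta_{k+l+1}-\zeta_{k+l}}{\sqrt q}\Bigr)\Bigr]+o_{L^2}(\sqrt n).
$$

*Step 3: optimizing the score.* The $k$th summand is odd in $\xi_k$ and even in all other noise variables, so the summands are orthogonal. The sums for different coordinates are independent and centered. Using $\mathbb E[\xi^2(\xi^2-2)]=1$ and $\mathbb E[\xi^2(\xi^2-2)^2]=7$, we obtain

$$
\frac1n\mathbb E\langle e,\Psi\rangle^2\to\mathcal I(u):=1-2u_0+5u_0^2+2\sum_lu_l^2+\frac1q\sum_l(u_l-u_{l-1})^2 .
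$$

Take finite truncations of $u_l=u_0\bigl(\frac{1-x}{1+x}\bigr)^{|l|}$, with $0<x<1$. As the truncation grows, the last two terms together converge to $u_0^2(x+1/x+2x/q)$. At $x=(1+2/q)^{-1/2}$, this equals $2u_0^2\sqrt{1+2/q}$. Minimizing over $u_0$ gives

$$
\inf_u\mathcal I(u)\le1-\frac1{5+2\sqrt{1+2/q}}=\frac1{1+\mathcal E_*(q)} .
$$

Apply (11) to an orthonormal eigenbasis of $H$, and sum with the inverse eigenvalues as weights. ∎

### C.2 Proof of Theorem 4.3(ii) and (iii)

Set $T=q^{-1/2}$, so that $T\mathcal E_*\to1/\sqrt8$. By passing to subsequences, we may assume that $\tau_2/T$, $\tau_2$ and $\Delta$ have limits, the first two possibly infinite.

*Step 1: memories of order $T$.* Suppose $\tau_2/T\to t_2\in(0,\infty)$. Then $\tau_1/T\to t_1\in[0,2t_2]$. Write $K[j,\infty)$ and $K(-\infty,-j]$ for the tail masses of $K$. In (10),

$$
\sum_jK_jX_j=\sqrt q\sum_{j\ge1}\bigl(K[j,\infty)\,\zeta_j-K(-\infty,-j]\,\zeta_{1-j}\bigr).
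$$

The two tails equal $K_0\tau_1\beta_1^j$ and $K_0\tau_2\beta_2^j$. With $s=t_1+t_2$ and $\kappa=3$,

$$
T\mathcal E\to\frac1{4s}+\frac{t_1^3+t_2^3}{2s^2}=\frac1{4s}+\frac{s(1+3\Delta^2)}8\ge\sqrt{\frac{1+3\Delta^2}8}.
$$

Equality holds exactly when $s^2=2/(1+3\Delta^2)$. The limit equals $1/\sqrt8$ exactly when $t_1=t_2=1/\sqrt2$. Both (ii) and (iii) follow once we show that $T\mathcal E\to\infty$ in all remaining cases.

*Step 2: a bound valid for all memories.* Here $\lambda_0=r_0=1$, and Gaussian integration by parts gives $A=\mathbb E[\xi_0Y]=\mathbb E[\xi_0^2W]$. Let $\sigma_{t,j}=b_{t-j}\lambda_j^2\xi_j^2/v_t$ for $j\le t$, and $\sigma_{t,j}=0$ otherwise. Since $\sum_j\sigma_{t,j}=1$,

$$
\widetilde K_j=\frac1A\,\mathbb E\Bigl[\xi_0^2\sum_{t\ge0}a_tv_t^{-1/2}\sigma_{t,j}\Bigr]
$$

defines a probability distribution on $\mathbb Z$.

We have $|\xi_0\partial_{\xi_0}W|\le W$ and $|\partial_{\zeta_j}W|\le\sqrt q\,W$, so we may integrate by parts again. This gives $\mathbb E[Y(\xi_0^3-3\xi_0)]=-A\widetilde K_0$ and, for $j\ge1$,

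$$
\mathbb E[Y\xi_0\zeta_j]=-\sqrt q\,A\,\widetilde K[j,\infty),\qquad\mathbb E[Y\xi_0\zeta_{1-j}]=\sqrt q\,A\,\widetilde K(-\infty,-j].
$$

The variables $\xi_0$, $(\xi_0^3-3\xi_0)/\sqrt6$ and $(\xi_0\zeta_j)_{j\in\mathbb Z}$ are orthonormal. Bessel's inequality for $Y$ yields

$$
\mathcal E\ge\tfrac16\widetilde K_0^2+q\sum_{j\ge1}\Bigl(\widetilde K[j,\infty)^2+\widetilde K(-\infty,-j]^2\Bigr). \tag{12}
$$

*Step 3: short memories.* Suppose $\tau_2\to\infty$ and $\tau_2/T\to0$. On the time scale $\tau_2$, the walk is a slow drift with spectrum $0$. Proposition 3.3 and $\tau_1<2\tau_2$ give $\liminf\tau_2\mathcal E\ge1/12$. Hence $T\mathcal E\to\infty$.

Suppose instead that $\tau_2$ is bounded. For small $q$, $\mathbb Ev_0\le C$. Keeping the ten most recent terms of $v_t$ gives $\|\lambda_tv_t^{-1/2}\|_4\le C$. Thus $\|W\|_2\le C\sum_ta_te^{2qt}\le C$, and so $A\le C$. The term $t=0$ in the definition of $\widetilde K_0$ gives

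$$
A\widetilde K_0\ge a_0b_0\,\mathbb E\bigl[\xi_0^4v_0^{-3/2}\bigr]\ge c,
$$

because the event $\{|\xi_0|\ge1,\ v_0\le C'\}$ has probability bounded below for large $C'$. By (12), $\mathcal E\ge c$.

*Step 4: long memories.* Suppose $\tau_2/T\to\infty$, and assume for contradiction that $T\mathcal E$ stays bounded along a subsequence. Fix $M>0$. For every $t\ge0$,

$$
\sum_{|j|\le MT}\sigma_{t,j}\le\Pi:=\min\Biggl\{1,\ \frac{\sum_{|j|\le MT}\beta_2^{-j}\lambda_j^2\xi_j^2}{\sum_{j\le0}\beta_2^{-j}\lambda_j^2\xi_j^2}\Biggr\}.
$$

For fixed $M'>M$, we have $\beta_2^{-j}\lambda_j^2\to1$ in probability, uniformly over $|j|\le M'T$. The law of large numbers then gives $\Pi\le2M/M'+o_{\mathbb P}(1)$. Since $M'$ is arbitrary, $\Pi\to0$ in probability. By Cauchy–Schwarz,

$$
\widetilde K[-MT,MT]\le\mathbb E[\xi_0Y\Pi]/A\le\sqrt{1+\mathcal E}\,\|\xi_0\Pi\|_2\to0 .
$$

So for $1\le j\le MT$, the two tails in (12) sum to $1-o(1)$, and their squares sum to at least $\frac12-o(1)$. This gives $\liminf T\mathcal E\ge M/2$. As $M$ is arbitrary, we have a contradiction. ∎
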